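# How Much a Few State Vectors Can Speed Up a Direction Sampler, with Some Worked Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive direction samplers and the t-walk store $N$ states and use their differences to choose the lines along which to sample. In large problems $N$ must be far smaller than the dimension $n$, and it has not been clear what the extra states then achieve.

This report shows that the answer is governed by the quantity

$$T_N=b\,\min\{\sigma_1^2,\ \sigma_N^2+\cdots+\sigma_n^2\},$$

where $\sigma_1^2\ge\cdots\ge\sigma_n^2$ are the covariance eigenvalues and $b$ is the trace of an upper bound on the Hessian of the negative log density. For every smooth log-concave target and $2\le N\le n$, a mixture of snooker and random-walk moves converges from an exchangeable warm start in $T_N$ steps, up to factors polynomial in $N$ and in logarithms. Conversely, consider any sampler that is reversible for $N$ independent copies of the target and moves one state at a time, along a line chosen from differences and density values. On normal targets whose precision matrix has large enough effective rank, and in the worst orientation, it cannot improve on $T_N$ by more than such factors.

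The bounds match up to logarithms when $N$ is fixed. The powers of $N$ are not claimed to be sharp.

## Chapter 1. Introduction

A Gibbs sampler is slow when its directions fit the shape of the target badly. One remedy is to run $N$ copies of the state and let their differences suggest directions. This is done in adaptive direction sampling (Gilks et al., 1994; Roberts and Gilks, 1994), differential evolution (ter Braak, 2006), and the ensemble samplers of Goodman and Weare (2010). With $N>n$ such methods can be affine invariant, but storing that many states is as costly as storing a dense covariance matrix.

Fox (2008) took the opposite approach. His conjugate direction (CD) sampler keeps two states and an auxiliary vector. In exact arithmetic it draws from a normal distribution with distinct covariance eigenvalues in $n$ line updates. He was motivated by the belief that two well-used states could far outperform adaptive direction sampling, and he named the two-state t-walk (Christen and Fox, 2010) as another product of that belief. This raises a quantitative question: what is the best that can be done with two states, or with any small number?

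We answer it for reversible samplers that choose their lines without gradients. Theorem 2.1.1 shows that a simple $N$-state sampler mixes in about $T_N$ steps on every smooth log-concave target, without being told any eigenvectors. Theorem 3.1.1 shows that, on normal targets satisfying an effective-rank condition, no more careful choice of lines in this class does substantially better in all orientations. Here "about" and "substantially" allow powers of $N$ and of logarithms. In effect, each state after the first deletes one leading eigenvalue from the trace of the covariance. The deletion helps only once the remaining trace falls below $\sigma_1^2$.

For one state, the order $b\sigma_1^2$ is the familiar random-walk Metropolis bound. Andrieu et al. (2024) prove bounds of this type, and Lemma 2.2.1 is their argument. Recent theory for ensembles includes the scaling analysis of Chen (2025) and the geometric ergodicity results of Tan and Chen (2026) for ensemble Langevin dynamics. Coullon and Webber (2021) restrict ensemble moves to a subspace fixed in advance, while Hird and Livingstone (2026) learn leading eigenvectors adaptively. I know of no earlier mixing bound that quantifies the benefit of $N\le n$ interacting states.

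The deletion of eigenvalues recalls the behaviour of conjugate gradients on outlying eigenvalues (Jennings, 1977), and the remaining trace also appears in randomized range finding (Halko et al., 2011). Our use of cubes on many scales is in the spirit of Narayanan et al. (2023). Lower bounds based on a randomly rotated target are standard in query complexity (see e.g. Chewi et al., 2023).

### 1.1 Notation and standard tools

Write $\pi\propto e^{-V}$ for the target on $\mathbb R^n$, $X=(x_1,\dots,x_N)$ for the ensemble, and $\Pi=\pi^{\otimes N}$. Throughout,

$$2\le N\le n,\qquad m=N-1,\qquad \tau=\sum_{j\ge N}\sigma_j^2 .$$

A law is *$M$-warm* if it is at most $M\Pi$. The *overlap* of two laws is one minus their total variation distance. Matrices carry the Frobenius norm $|\cdot|$ and the operator norm $\|\cdot\|$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

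We use the following facts.

- **Log-concave laws** (Lovász and Vempala, 2007, Section 5). Marginals of log-concave laws are log-concave, and
$$\Pr\{|y|>t(\mathbb E|y|^2)^{1/2}\}\le e^{1-t}.\tag{1.1}$$
An isotropic log-concave density on $\mathbb R$ is at most $1$. On $\mathbb R^m$ it is at least $e^{-Cm}$ times its supremum throughout the ball of radius $1/9$ about the origin.

- **Isoperimetry** (Klartag, 2023). Let $\nu$ be log-concave on $\mathbb R^k$, $k\le n$, with covariance at most $\lambda^2I$. If $g$ is bounded and locally Lipschitz in the interior of the support, then
$$\|g-\mathbb E_\nu g\|_{L^1(\nu)}\le C\lambda\sqrt{\log n}\,\|\nabla g\|_{L^1(\nu)}.\tag{1.2}$$

- **Conductance** (Lovász and Simonovits, 1993). For a lazy reversible chain with atomless invariant law $\Pi$, let $Q(S)$ be the stationary probability of a step from $S$ to $S^c$. Suppose $Q(S)\ge\phi\,(\Pi(S)-s_0)$ whenever $\Pi(S)\le1/2$. Then the distance to $\Pi$ after $t$ steps from an $M$-warm start is at most
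$$Ms_0+M(1-\phi^2/2)^t.\tag{1.3}$$

- **Telescoping.** Under a product measure, let $\mathbb E_I$ average over the factors in $I$. These operators are commuting $L^1$ contractions, so for any sets $I$ that cover all factors,
$$\|g-\mathbb Eg\|_1\le\sum_I\|g-\mathbb E_Ig\|_1.\tag{1.4}$$

**Remark 1.1.1** We use (1.2) in the following standard way. Let $f=1_S$. Let $R$ be a kernel, not necessarily preserving $\nu$, whose rows overlap by at least $1/4$ at points of the support within distance $\theta$. Then

$$\|f-\mathbb E_\nu f\|_{L^1(\nu)}\le C\Big(1+\frac{\lambda\sqrt{\log n}}{\theta}\Big)\|f-Rf\|_{L^1(\nu)}.\tag{1.5}$$

Indeed, let $S_1\subset S$ and $S_2\subset S^c$ be the parts of the support where $|f-Rf|<1/8$. They are at least $\theta$ apart, and the remainder $S_3$ has mass at most $8\|f-Rf\|_1$. If both are nonempty, applying (1.2) to $\min\{1,\operatorname{dist}(\cdot,S_1)/\theta\}$ bounds $\min\{\nu(S_1),\nu(S_2)\}$ by $C\lambda\sqrt{\log n}\,\nu(S_3)/\theta$. The left side of (1.5) is at most twice the sum of this minimum and $\nu(S_3)$.

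## Chapter 2. An $N$-State Sampling Algorithm

In this chapter $V$ is twice continuously differentiable, with

$$0\preceq\nabla^2V\preceq B,\qquad b=\operatorname{tr}B,$$

for a fixed matrix $B$. For a normal target we may take $B$ to be the precision matrix. The Cramér–Rao inequality gives $b\ge\sum_j\sigma_j^{-2}$, and then Cauchy–Schwarz gives

$$b\tau\ge(n-N+1)^2\ge n^2/N^2.\tag{2.1}$$

### 2.1 The algorithm and its mixing time

> **Algorithm 1** (one step). With probability $1/2$ do nothing. Otherwise choose $i$ uniformly and make one of the following moves, each with probability $1/2$.
>
> *Random walk, $P_i$.* Draw $y$ from the normal law with mean $x_i$ and covariance $I/b$. Set $x_i\leftarrow y$ with probability $\min\{1,\pi(y)/\pi(x_i)\}$.
>
> *Snooker, $P_{ij}$.* Choose $j\ne i$ uniformly. Draw $z\in\mathbb R$ with density proportional to $|z|^{n-1}\pi(x_j+z(x_i-x_j))$, and set $x_i\leftarrow x_j+z(x_i-x_j)$.

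The snooker move is that of Gilks et al. (1994). It samples $\Pi$ conditionally on the other states and on the line through $x_i$ and $x_j$. Both moves are therefore reversible.

**Theorem 2.1.1** Let $0<\varepsilon\le1/2$. From any exchangeable $M$-warm initial law, Algorithm 1 is within total variation distance $\varepsilon$ of $\Pi$ after

$$\big(N\log(nM/\varepsilon)\big)^C\;b\,\min\{\sigma_1^2,\tau\}$$

steps.

Exchangeability holds for independent, identically distributed starting states, and can always be arranged by shuffling the labels.

Fix $0<\eta\le1/(5n^2)$ and put $L=N\log(n/\eta)$. In this chapter $\lesssim$ denotes an inequality up to a factor $L^C$. Fix also a set $S$ of ensembles that is *symmetric*, meaning invariant under relabelling, and let $f=1_S$. The theorem will follow from the next statement.

**Proposition 2.1.1** $\ \min\{\Pi(S),\Pi(S^c)\}\lesssim\sqrt{T_N}\,Q(S)+\eta$.

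The idea is that snooker moves can carry a state in the $m$ widest directions, provided that the ensemble spans those directions well. They also disturb the narrow coordinates, and random-walk moves undo that disturbance. Sections 2.2 and 2.3 make this precise. Sections 2.4 and 2.5 deal with ensembles that are nearly flat in the wide directions.

We record for later use that the mixture weights in Algorithm 1 give

$$\sum_i\|f-P_if\|_1+\sum_{i\ne j}\|f-P_{ij}f\|_1\le8N^2Q(S).\tag{2.2}$$

### 2.2 A composite move

**Lemma 2.2.1** Random-walk updates from $y$ and $y'$ overlap by at least $0.29$ if $|y-y'|\le1/(50\sqrt b)$.

**Proof.** For a proposal increment $\xi$ we have $V(y+\xi)-V(y)\le\nabla V(y)\cdot\xi+\xi^{\mathrm T}B\xi/2$. By the symmetry of $\xi$ and Jensen's inequality, the acceptance probability is at least $\frac12\mathbb Ee^{-\xi^{\mathrm T}B\xi/2}\ge\frac12e^{-1/2}>0.3$.

Assume $\pi(y)\ge\pi(y')$. Then any proposed point is at least as likely to be accepted from $y'$ as from $y$. The two proposal laws differ by at most $0.01$ in total variation. ∎

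Combining this lemma with (1.5) for $\nu=\pi$, and then using (1.4) and (2.2), gives

$$\min\{\Pi(S),\Pi(S^c)\}\lesssim\sigma_1\sqrt b\;Q(S).\tag{2.3}$$

It remains to bound the same minimum in terms of

$$\Delta=\sqrt{b\tau}\,Q(S)+\eta .$$

Translate and rotate so that $\pi$ has mean zero and diagonal covariance, and take $\min V=0$. Split a state into standardized wide coordinates and unscaled narrow coordinates:

$$u=\big(x^{(1)}/\sigma_1,\dots,x^{(m)}/\sigma_m\big),\qquad v=\big(x^{(N)},\dots,x^{(n)}\big).$$

Let $U$ be the $N\times m$ matrix with rows $u_i$, and let $\mu$ denote its law, or density, under $\Pi$. Its rows are independent, isotropic and log-concave.

**Definition 2.2.1** The *thickness* of the ensemble is

$$s(U)=\min\{|w^{\mathrm T}U|:\ w\perp\mathbf 1,\ |w|=1\}.$$

The function $s$ is 1-Lipschitz. A unit vector $w$ has an entry of modulus at least $N^{-1/2}$, so $s$ is at least $N^{-1/2}$ times the least distance from a row to the affine hull of the other rows. The one-dimensional density bound then gives

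$$\mu(s<\eta)\le2N^{3/2}\eta.\tag{2.4}$$

Define the convex set

$$\Omega=\{x:\ V(x)\le2(n+L),\ |u|\le L^2,\ |v|\le L\sqrt\tau\}.$$

With $x_*$ a mode, $V(x_*+y/2)\le V(x_*+y)/2$, and hence $\mathbb E_\pi e^{V/2}\le2^n$. Together with (1.1), this shows that $\pi(\Omega^c)\le\eta$.

**Definition 2.2.2** Put $\kappa=1/(4N(n+L))$. The *composite move* $R_i$ draws $\gamma_j$, $j\neq i$, independently and uniformly from $[0,\kappa]$. It replaces $x_i$ by

$$y(x_i,\gamma)=x_i+\sum_{j\ne i}\gamma_j(x_j-x_i),$$

and then applies $P_i$.

This move is used only in the analysis.

**Lemma 2.2.2** $\ \int_{\Omega^N}|f-R_if|\,d\Pi\lesssim Q(S)$.

**Proof.** Fix $\gamma$, put $\gamma_0=1-\sum_j\gamma_j$, and list the other states as $j_1,\dots,j_m$. For $0\le k\le m$ let

$$y_k=\frac{\gamma_0x_i+\sum_{l\le k}\gamma_{j_l}x_{j_l}}{\gamma_0+\sum_{l\le k}\gamma_{j_l}},$$

and let $X_k$ be $X$ with $x_i$ replaced by $y_k$. Thus $y_0=x_i$ and $y_m=y(x_i,\gamma)$.

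The map $x_i\mapsto y_k$ is a homothety of ratio at least $1-N\kappa$, so its Jacobian is at least $3/4$. On $\Omega^N$, convexity gives $V(y_k)\le V(x_i)+1/2$. The image of $\Pi|_{\Omega^N}$ under $X\mapsto X_k$ is therefore at most $3\Pi$.

The points $y_{k-1}$ and $y_k$ lie on one line through $x_{j_k}$, so $P_{ij_k}f$ has the same value at $X_{k-1}$ and $X_k$. Hence

$$\int_{\Omega^N}|f(X_k)-f(X_{k-1})|\,d\Pi\le6\|f-P_{ij_k}f\|_1 .$$

The final random-walk update contributes at most $3\|f-P_if\|_1$. Sum these terms, average over $\gamma$, and use (2.2). ∎

**Lemma 2.2.3** There is $\theta>0$ with $1/\theta\lesssim\sqrt{b\tau}$ for which the following holds. Suppose $X,X'\in\Omega^N$ differ only in state $i$, that $s(U)\ge\ell>0$, and that

$$|u_i'-u_i|\le\theta\ell,\qquad|v_i'-v_i|\le\theta\sigma_N .$$

Then $R_i(X,\cdot)$ and $R_i(X',\cdot)$ overlap by at least $1/4$.

**Proof.** There is $w\perp\mathbf 1$ with $w^{\mathrm T}U=u_i'-u_i$ and $|w|\le\theta$. Let $a=(w_j)_{j\ne i}$. The point $y(x_i,a)=x_i+\sum_jw_jx_j$ has the same wide coordinates as $x_i'$. Therefore $\zeta=x_i'-y(x_i,a)$ satisfies

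$$|\zeta|\le\theta\sigma_N+\theta\sqrt N\,L\sqrt\tau\le2\theta L\sqrt{N\tau}.$$

Direct substitution gives

$$y(x_i',\gamma')=y(x_i,\Gamma(\gamma'))+\Big(1-\sum_j\gamma_j'\Big)\zeta,\qquad\Gamma(\gamma')=\gamma'+\Big(1-\sum_j\gamma'_j\Big)a .$$

The affine map $\Gamma$ has determinant $1-\sum_ja_j$, and on $[0,\kappa]^m$ it moves coordinate $j$ by at most $|a_j|$. It thus changes the uniform law on that cube by at most $3\|a\|_1/\kappa\le3\sqrt N\theta/\kappa$ in total variation.

Choose $\theta$ so that this quantity is at most $0.02$ and $2\theta L\sqrt{N\tau}\le1/(50\sqrt b)$. By (2.1), this is possible with $1/\theta\lesssim\sqrt{b\tau}$. We can then couple $\gamma=\Gamma(\gamma')$ with probability at least $0.98$, and on that event Lemma 2.2.1 applies. ∎

### 2.3 Reduction to the wide coordinates

Tile $\mathbb R^{N\times m}$ by any translate of the grid of cubes with side $\ell$. Call a cell $\mathcal C$ *thick* if $s\ge\ell$ throughout it, and put $f_{\mathcal C}=\Pi(S\mid U\in\mathcal C)$.

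**Lemma 2.3.1** For $\eta/(4N)\le\ell\le1$,

$$\sum_{\mathcal C\text{ thick}}\int_{U\in\mathcal C}|f-f_{\mathcal C}|\,d\Pi\lesssim\Delta .$$

**Proof.** It suffices to prove this with some constants in $[0,1]$ in place of $f_{\mathcal C}$, since passing to the mean at most doubles each integral.

A cell is a product of cubes $\mathcal C_i\subset\mathbb R^m$, one for each state. For each $i$, at most $e^{CL^2}$ cubes meet the ball $|u|\le L^2$. Discard all ensembles outside $\Omega^N$. Discard also all cells having a factor with $\pi(\Omega\cap\{u\in\mathcal C_i\})<\eta e^{-CL^2}$, using the same $C$. The discarded mass is at most $2N\eta$.

In a remaining thick cell, let $\nu_i$ be $\pi$ conditioned on the convex set $\Omega\cap\{u\in\mathcal C_i\}$. This law is log-concave. Consider it in the coordinates $(u/\ell,v/\sigma_N)$. The first block ranges over a unit cube. A unit linear functional of the second block has mean zero and variance at most one under $\pi$. Since $\nu_i\le e^{CL^2}\pi$, (1.1) bounds its second moment under $\nu_i$ by $CL^4$. The covariance of $\nu_i$ in these coordinates is therefore at most $CL^4I$.

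With the other states fixed, Lemma 2.2.3 permits the use of (1.5) with the kernel $R_i$. For $\nu=\bigotimes_i\nu_i$, (1.4) now gives

$$\|f-\mathbb E_\nu f\|_{L^1(\nu)}\lesssim\sqrt{b\tau}\sum_i\|f-R_if\|_{L^1(\nu)} .$$

Multiply by the retained mass of the cell, sum over cells, and apply Lemma 2.2.2. ∎

Let $F(U)=\Pi(S\mid U)$. This is a symmetric function with values in $[0,1]$.

**Corollary 2.3.1**

(a) $\|f-F\|_{L^1(\Pi)}\lesssim\Delta$.

(b) Let $\eta/2\le\delta\le1$. Suppose that a measure on pairs $(U,U')$ has both marginals at most $C\mu$, and is carried by pairs with

$$s(U)\ge\delta,\qquad|U-U'|\le\delta/(4N^2).$$

Then the integral of $|F(U)-F(U')|$ is $\lesssim\Delta$.

**Proof.** By Jensen's inequality, Lemma 2.3.1 remains true with $F$ in place of $f$ in the integrand. If $\ell=\delta/(2N)$, cells have diameter at most $\delta/2$, so a cell containing a point of thickness at least $\delta$ is thick. Taking $\delta=\eta$ and using (2.4) proves (a).

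For (b), shift the grid uniformly at random. Each pair then lies in a common cell with probability at least $1-N|U-U'|/\ell\ge1/2$. That cell is thick, and in it

$$|F(U)-F(U')|\le|F(U)-f_{\mathcal C}|+|F(U')-f_{\mathcal C}|.$$

Integrate, using the bounds on the marginals, and average over the shift. ∎

The rest of the argument takes place in $\mathbb R^{N\times m}$, whose dimension does not involve $n$.

### 2.4 Thickening a flat ensemble

Let $J=I-\mathbf 1\mathbf 1^{\mathrm T}/N$. For $s(U)>0$ let

$$\Theta(U)=JU(U^{\mathrm T}JU)^{-1/2}$$

be the polar factor of $JU$. Put $h=N^{-2}$ and $w_0=1/(40N^2)$. For $0\le t\le h$ and $|W|\le w_0$, define

$$\varphi_t(U,W)=(1-t)U+t\big(\Theta(U)/10+W\big).$$

**Lemma 2.4.1** For fixed $t$ and $W$, this map is smooth and injective on $\{s>0\}$. Its derivative $D\varphi_t$ in $U$ satisfies

$$\frac{\max\{1,\|D\varphi_t\|\}}{\det D\varphi_t}\le e .$$

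Moreover,

$$\mu(\varphi_t(U,W))\ge c\,\mu(U),\qquad s(\varphi_t(U,W))\ge(1-t)s(U)+t/10-t|W| .$$

In particular, the image of $\mu$ is at most $C\mu$.

**Proof.** The matrix $\Theta(U)$ is the gradient of the convex function $\operatorname{tr}(U^{\mathrm T}JU)^{1/2}$, the nuclear norm of $JU$. Hence $\varphi_t$ is injective, and $D\varphi_t$ is symmetric with all $Nm$ eigenvalues at least $1-h$. The determinant bound follows because $(1-h)^{-Nm}\le e$.

Every row $y$ of $\Theta/10+W$ has norm at most $1/9$. For the density $p$ of one row of $U$, log-concavity gives

$$p((1-t)u+ty)\ge p(u)\big(p(y)/\sup p\big)^t\ge e^{-Cmt}p(u).$$

Multiplying over the rows proves the density bound.

Finally, $J\varphi_t(U,0)$ has the singular vectors of $JU$, with each singular value $\lambda$ replaced by $(1-t)\lambda+t/10$. Now use the Lipschitz property of $s$. ∎

**Lemma 2.4.2** There is a symmetric function $g$ with values in $[0,1]$, continuously differentiable on $\{s>0\}$, such that

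$$\|F-g\|_{L^1(\mu)}\lesssim\Delta,\qquad\|\nabla g\|_{L^1(\mu)}\lesssim\Delta .$$

**Proof.** Let $\omega(W)$ be the probability density proportional to $(w_0-|W|)_+$. Set

$$\tilde F(Y)=\int F(Y+hW)\,\omega(W)\,dW,\qquad\varphi=\varphi_h(\cdot,0),\qquad g=\tilde F\circ\varphi .$$

The function $g$ is symmetric because $\Theta$ commutes with row permutations.

For the first bound, restrict to those $U$ with $s(U)\ge\eta$ and all rows of norm at most $L^2$. The omitted mass is $\lesssim\eta$. Fix $W$. The path $t\mapsto\varphi_t(U,W)$ has speed at most $L^3$ and thickness at least $\delta(t)=\eta/2+t/20$. Divide $[0,h]$ by the rule

$$t_{k+1}=t_k+\frac{\delta(t_k)}{4N^2L^3},$$

shortening the last step if necessary. Since $\delta(t_k)$ grows geometrically, there are at most $CN^2L^3\log(1/\eta)\lesssim1$ steps. By Lemma 2.4.1, Corollary 2.3.1(b) applies to every consecutive pair of points. Summing over the steps and averaging over $W$ gives $\|F-g\|_1\lesssim\Delta$.

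For the second bound, differentiate the convolution and use $\int\nabla\omega=0$. With $W$ uniform on the ball of radius $w_0$, this gives

$$|\nabla\tilde F(Y)|\le\frac{Nm+1}{hw_0}\;\mathbb E_W|F(Y+hW)-F(Y)| .$$

Let $\nu$ be the image under $\varphi$ of the measure $\|D\varphi\|\,d\mu$. By the chain rule, $\|\nabla g\|_{L^1(\mu)}\le\int|\nabla\tilde F|\,d\nu$.

The derivative $D\varphi$ can be unbounded near flat ensembles, but the Jacobian compensates for it. Indeed, the density of $\nu$ at $Y=\varphi(U)$ is

$$\mu(U)\frac{\|D\varphi\|}{\det D\varphi}\le e\,\mu(U)\le C\mu(Y+hW)\qquad\text{for all }|W|\le w_0 .$$

Also $s(Y)\ge h/10$. Corollary 2.3.1(b), with $\delta=h/10$, therefore applies to the pairs $(Y,Y+hW)$ under $\nu$. ∎

### 2.5 Orientation

The set $\{s>0\}$ is split in two by the sign of $\det[\mathbf 1\ U]$, and $g$ may jump between the two parts. Thus (1.2) cannot be applied directly. Symmetry removes this obstacle, because exchanging two states reverses the sign.

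**Lemma 2.5.1** Let $a\to a'$ be a measurable relation on a probability space such that, for almost every pair, exactly one of $a\to a'$ and $a'\to a$ holds. For bounded measurable functions $\alpha,\beta$, and integrals with respect to product measure,

$$\inf_{y\in\mathbb R}\int_{a\to a'}|\alpha(a)-y|\le4\int_{a\to a'}|\alpha(a)-\beta(a')| .$$

**Proof.** Take $y$ to be a median of $\alpha(a)$ under the restricted product measure, and integrate over level sets. This reduces the claim to $\alpha=1_E$ and $\beta=1_{E'}$.

Let $p,q,r,r'$ be the masses of $E\cap E'$, $(E\cup E')^c$, $E\setminus E'$ and $E'\setminus E$. Call an arrow $a\to a'$ *cut* if $\alpha(a)\ne\beta(a')$. Every arrow within $E\setminus E'$ or within $E'\setminus E$ is cut. So is every arrow, in either direction, between $E\cap E'$ and $(E\cup E')^c$. The cut mass $\chi$ therefore satisfies

$$\chi\ge pq+(r^2+r'^2)/2 .$$

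If $p\le q$, an uncut arrow starting in $E$ has both ends in $E\cup E'$. Such arrows have mass at most $(p+r+r')^2/2\le3\chi$, so all arrows starting in $E$ have mass at most $4\chi$. If $q\le p$, apply the same argument to the complements. ∎

**Lemma 2.5.2** If $g$ is symmetric, takes values in $[0,1]$, and is continuously differentiable on $\{s>0\}$, then

$$\inf_{y\in[0,1]}\|g-y\|_{L^1(\mu)}\lesssim\|\nabla g\|_{L^1(\mu)}+\eta .$$

**Proof.** Condition every row to have norm at most $L^2$. This omits mass at most $N\eta$ and gives a product measure bounded by $2\mu$. We work under that measure.

Let $g_i$ be the conditional mean of $g$ given the sign of the determinant and all rows except $u_i$. The determinant is affine in $u_i$, so this conditioning restricts $u_i$ to the intersection of a ball and a half-space. By (1.2),

$$\|g-g_i\|_1\lesssim\|\nabla g\|_1 .$$

Now fix all rows except $u_i$ and $u_j$, and write $u_i\to u_j$ when the determinant is positive. On that event, $g_j$ is a function of $u_i$ alone and $g_i$ is a function of $u_j$ alone. Lemma 2.5.1 and the triangle inequality show that, on this event, the $L^1$ distance from $g$ to some constant is at most $C$ times the integral of $|g-g_i|+|g-g_j|$. By symmetry of $g$, the same constant serves on the event $u_j\to u_i$. Integrating over the other rows gives

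$$\|g-\mathbb E_{\{i,j\}}g\|_1\le C\big(\|g-g_i\|_1+\|g-g_j\|_1\big).$$

Apply (1.4) to the pairs $\{1,j\}$. ∎

### 2.6 Completion of the proof

**Proof of Proposition 2.1.1.** For every $y\in[0,1]$,

$$\min\{\Pi(S),\Pi(S^c)\}\le\|f-y\|_1\le\|f-F\|_1+\|F-g\|_1+\|g-y\|_1 .$$

For a suitable $y$, the right side is $\lesssim\Delta$ by Corollary 2.3.1(a) and Lemmas 2.4.2 and 2.5.2. Combine this with (2.3). ∎

**Proof of Theorem 2.1.1.** Put $s_0=\varepsilon/(2M)$ and $\eta=(s_0/n)^{C'}$. If the absolute constant $C'$ is large enough, the error term $L^C\eta$ in Proposition 2.1.1 is at most $s_0$. Also $L\le CN\log(nM/\varepsilon)$.

Algorithm 1 commutes with relabelling, so it induces a lazy reversible chain on unordered ensembles. Proposition 2.1.1 gives (1.3) for that chain with $1/\phi\lesssim\sqrt{T_N}$. An exchangeable law remains exchangeable, and its distance from $\Pi$ is attained on a symmetric set. The bound therefore holds for the labelled chain as well. ∎

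## Chapter 3. The Limit on Any Choice of Directions

### 3.1 Direction samplers

**Definition 3.1.1** A *direction rule* is a probability kernel that takes the differences $x_j-x_1$ and the values $\pi(x_j)$, and returns an index $i$ and a vector $d$. It may depend on $n$, $N$ and the covariance eigenvalues, but not otherwise on the target.

A *direction sampler* assigns measurably to each target a $\Pi$-reversible chain of the following form. It draws $(i,d)$ from the rule and moves $x_i$ to some point of the line $x_i+\mathbb Rd$. The choice of that point may depend on the target in any way.

This class contains Algorithm 1 and the t-walk. It also contains the random-scan versions of the Gibbs sampler, differential evolution, and the stretch and walk moves, together with all mixtures of these.

**Theorem 3.1.1** Given $\sigma_1\ge\cdots\ge\sigma_n>0$, put $b=\sum_j\sigma_j^{-2}$ and $K=N+\log(b\tau)$. Assume that

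$$b\sigma_n^2\ge32K.\tag{3.1}$$

For every direction sampler there are a zero-mean normal target with covariance eigenvalues $\sigma_j^2$, and an exchangeable 2-warm initial law, for which the distance from $\Pi$ is at least $1/4$ throughout the first

$$K^{-C}\,b\,\min\{\sigma_1^2,\tau\}$$

steps.

The left side of (3.1) is the effective rank of the precision matrix, that is, its trace divided by its norm. In particular, (3.1) implies $n\ge32K$.

### 3.2 One step

Let $\Lambda=\operatorname{diag}(\sigma_j^2)$ and $A=\Lambda^{-1}$. Give the target the covariance $O\Lambda O^{\mathrm T}$, where $O$ is Haar distributed. Take one step from stationarity, and write the ensembles before and after the step in the eigenbasis as $X$ and $X'$.

For every $O$, the pair $(X,X')$ is exchangeable, and each ensemble consists of independent centred normal vectors with covariance $\Lambda$. In particular $X$ is independent of $O$. Let $H$ be the $m$-dimensional span of the differences in $X$.

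**Lemma 3.2.1** On an enlarged probability space,

$$x_i'-x_i=a+t\xi,$$

where $a\in H$ and $\xi$ is a standard normal vector independent of $X$. Except with probability $3/(b\tau)$, we have $t^2\le144NK/b$.

**Proof.** Condition on $X$. Composing $O$ with an orthogonal map that fixes $H$ pointwise changes neither the law of $O$ nor the input to the direction rule. Hence the component of $O^{\mathrm T}d$ in $H^\perp$ has a rotation-invariant law. Take its direction, or an independent uniform direction if it vanishes. Supplying an independent chi-distributed length and an independent normal component in $H$ gives $\xi$.

To bound the step, consider the standard normal vector

$$z=N^{-1/2}A^{1/2}\sum_jx_j,$$

and define $z'$ from $X'$ in the same way. The vector $z$ is independent of $(H,\xi)$. Let $P$ project onto the $N$-dimensional space $A^{1/2}(H+\mathbb R\xi)$. Then $|Pz|^2$ is chi-squared with $N$ degrees of freedom, so it exceeds $4K$ with probability at most $2^{N/2}e^{-K}\le1/(b\tau)$.

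Since $z'-z$ lies in the range of $P$,

$$|z'|^2-|z|^2=|Pz'|^2-|Pz|^2\ge-|Pz|^2 .$$

By reversibility the left side has a symmetric law. It therefore also exceeds $4K$ with probability at most $1/(b\tau)$. Outside these two events, $|Pz|^2\le4K$ and $|Pz'|^2\le8K$, whence

$$|A^{1/2}(x_i'-x_i)|^2=N|z'-z|^2\le36NK .$$

The left side here is at least $t^2\operatorname{dist}(A^{1/2}\xi,A^{1/2}H)^2$. Given $X$, this squared distance is a nonnegative normal quadratic form. Its norm is at most $\|A\|$, and its mean is at least $b-m\|A\|\ge b/2$.

Such a form, with mean $\bar q$, falls below $\bar q/2$ with probability at most $\exp(-\bar q/(16\|A\|))$ (Laurent and Massart, 2000, Lemma 1). By (3.1), the squared distance is thus at least $b/4$, except with probability $e^{-K}\le1/(b\tau)$. ∎

### 3.3 A slowly moving statistic

Multiply coordinate $j$ by $\min\{1,\sqrt\tau/\sigma_j\}$, and mark rescaled objects with a tilde. Then $\tilde\sigma_j^2=\min\{\sigma_j^2,\tau\}$. The variances with $j\ge N$ are unchanged, and the total variance is at most $N\tau$.

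**Definition 3.3.1** With $e_1$ the first coordinate vector, let $\psi(X)$ be the length of the orthogonal projection of $e_1$ onto $\tilde H$.

We use the following bound twice. Let $y$ be normal with any mean and covariance $\tilde\Lambda$, and let $E$ be a fixed subspace of dimension $k$. The normal Laplace transform and eigenvalue interlacing give

$$\mathbb E\,e^{-\lambda\operatorname{dist}(y,E)^2}\le\prod_{j>k}(1+2\lambda\tilde\sigma_j^2)^{-1/2},\qquad\lambda>0.\tag{3.2}$$

**Lemma 3.3.1** $\ \mathbb E(\psi(X')-\psi(X))^2\le CK^6/(b\tau)$.

**Proof.** Let $r$ be the least distance from a state of $\tilde X'$ to the affine hull of the other states. We first bound the chance that $r$ is small. For each state, condition on the others and use (3.2) with $k=N-2$.

Pairing consecutive factors bounds the product by $(1+\lambda\tau)^{-1}$, since $\sigma_N^2+\sigma_{N+2}^2+\cdots\ge\tau/2$. Taking $\lambda=1/y$ gives

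$$\Pr\{r^2\le y\}\le eNy/\tau.\tag{3.3}$$

Also $\sigma_j^2\ge n/(2b)$ for $j\le n/2$, and at least $n/4$ of these indices satisfy $j\ge N$. Taking $\lambda=b/n$ and $y_0=n^2/(20b)$ gives

$$\Pr\{r^2\le y_0\}\le Ne^{n/20}2^{-n/8}\le Ne^{-n/30}\le1/(b\tau).\tag{3.4}$$

Next we compare the two spans. Let $\tilde H_0$ be spanned by the differences of the unmoved states, and let $e$ be a unit vector in $\tilde H$ orthogonal to $\tilde H_0$. Let $\xi^\circ$ be the component of $\tilde\xi$ orthogonal to $\tilde H$. The new span is $\tilde H_0\oplus\mathbb Re'$, where

$$e'=(\alpha e+t\xi^\circ)/r_i,\qquad r_i^2=\alpha^2+t^2|\xi^\circ|^2\ge r^2,$$

for some scalar $\alpha$. The projection of $e_1$ onto $\tilde H_0$ is common to both ensembles. Since $1-|\alpha|/r_i\le t^2|\xi^\circ|^2/r_i^2$, we obtain

$$|\psi(X')-\psi(X)|\le\big||e'\cdot e_1|-|e\cdot e_1|\big|\le\frac{|t|\,|\xi^\circ\cdot e_1|}{r}+\frac{t^2|\xi|^2}{r^2}.$$

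Given $X$, the scalar $\xi^\circ\cdot e_1$ is centred normal with variance at most one. Thus, except with probability $C/(b\tau)$, we have simultaneously

$$|\xi^\circ\cdot e_1|^2\le4K,\qquad|\xi|^2\le8n,\qquad r^2>y_0,\qquad t^2\le144NK/b .$$

On this event $|\psi(X')-\psi(X)|\le CK^2/(r\sqrt b)$. Integrating (3.3) gives

$$\mathbb E\big[r^{-2};\,r^2>y_0\big]\le\frac{1+eN\log(\tau/y_0)}{\tau}\le\frac{CK^2}{\tau}.$$

On the exceptional event, use $0\le\psi\le1$. ∎

**Lemma 3.3.2** Put $\rho=\min\{1,\sigma_1^2/\tau\}$. The law of $\psi(X)$ is continuous, and for a small enough $c$ it gives mass at most $1/8$ to every interval of length $w=c\sqrt\rho/N^8$.

**Proof.** Orthonormal contrasts of the states form an $m\times n$ matrix with independent centred normal rows of covariance $\tilde\Lambda$. Its row space is $\tilde H$. Write this matrix as $[\tilde\sigma_1z,\ D]$, where $z$ is standard normal in $\mathbb R^m$, and put $G=DD^{\mathrm T}$. The Sherman–Morrison formula gives

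$$\psi^2=\frac q{1+q},\qquad q=\rho\tau\,z^{\mathrm T}G^{-1}z .$$

The length of $z$ is independent of its direction and of $G$. Hence $\log q$ is $\log\chi_m^2$ plus an independent variable, and has density at most $C\sqrt N$.

We have $\mathbb E\operatorname{tr}G\le N^2\tau$. Also $\operatorname{tr}G^{-1}=\sum_ld_l^{-2}$, where $d_l$ is the distance from row $l$ of $D$ to the span of its other rows. Applying (3.2) with $k=N-1$, the subspace now including $e_1$, gives $\Pr\{d_l^2\le y\tau\}\le e\sqrt y$.

Now use $|z|^2/\operatorname{tr}G\le z^{\mathrm T}G^{-1}z\le|z|^2\operatorname{tr}G^{-1}$. With suitable constants, these estimates show that

$$c\rho/N^2\le q\le CN^4$$

with probability at least $15/16$. On this range,

$$\frac{d\log q}{d\psi}=\frac{2(1+q)^{3/2}}{\sqrt q}\le\frac{CN^7}{\sqrt\rho}.$$

An interval of length $w$ therefore has mass at most $1/16+CwN^{7.5}/\sqrt\rho$. ∎

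**Proof of Theorem 3.1.1.** Choose an orientation $O$ for which the conditional mean-square increment $\mathcal E$ of $\psi$ satisfies the bound in Lemma 3.3.1. The stationary law of $\psi$ is the same in every orientation.

For the stationary chain, the spectral theorem and the inequality $1-\lambda^k\le k(1-\lambda)$ on $[-1,1]$ give

$$\mathbb E(\psi(X_k)-\psi(X_0))^2\le k\mathcal E .$$

Let $\psi_0$ be the median of $\psi$, and start from $\Pi$ conditioned on $\psi\le\psi_0$. This law is exchangeable and 2-warm. After $k$ steps, the event $\{\psi>\psi_0+w\}$ has probability at most $2k\mathcal E/w^2$. Its stationary probability is at least $3/8$ by Lemma 3.3.2.

The distance from $\Pi$ is therefore at least $1/4$ whenever $k\le w^2/(16\mathcal E)$. This threshold is at least $K^{-C}\rho\,b\tau=K^{-C}T_N$. ∎

**Remark 3.3.1** If the sampler commutes with rotations, as Algorithm 1 does, the conclusion holds in every orientation.

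## Chapter 4. Worked Examples

In the first three examples the target is normal, $N$ is fixed, starts are warm, and logarithmic factors are ignored. "Optimal" refers to direction samplers in the worst orientation.

### 4.1 Two states

Under (3.1), the optimal mixing time with two states is

$$T_2=\operatorname{tr}(A)\,\min\{\sigma_1^2,\ \sigma_2^2+\cdots+\sigma_n^2\}.$$

The second state improves on the random-walk order only when the leading variance exceeds the sum of all the others. More generally, (2.1) shows that either $T_N=b\sigma_1^2$ or $T_N\ge(n-N+1)^2$. A fixed number of states thus either gives no improvement in order, or still leaves at least order $n^2$ steps.

### 4.2 A few wide directions

Fix $k$. Let $k$ covariance eigenvalues equal $\sigma^2\ge n$ and let the rest equal one, with $\log\sigma=o(n)$. Then $b\asymp n$, and (3.1) holds for large $n$. The two theorems give

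$$T_N\asymp\begin{cases}n\sigma^2,&N\le k,\\ n^2,&N\ge k+1.\end{cases}$$

The transition occurs at exactly $k+1$ states. With that many, Algorithm 1 mixes from a warm start in a time that does not depend on $\sigma$.

### 4.3 Exponential covariance

Take $n$ equally spaced points in $[0,1]$ and covariance $e^{-10|x-x'|}$, the process behind the large experiment in Fox (2008). The precision matrix is tridiagonal, with trace of order $n^2$ and norm of order $n$, so (3.1) holds for large $n$. The covariance eigenvalues are of order $n/j^2$ (Kac et al., 1953).

Hence $T_N\asymp n^3$ for every fixed $N$. In exact arithmetic, the CD sampler needs only $n$ line updates.

### 4.4 A cold start

For any target in Chapter 2, draw the states independently from the normal law centred at a mode $x_*$ with covariance $I/b$. Smoothness gives $\pi(x)\ge\pi(x_*)e^{-b|x-x_*|^2/2}$. The maximum-entropy property of normal laws gives $\pi(x_*)\ge(2\pi e\sigma_1^2)^{-n/2}$. This start is therefore $M$-warm with

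$$\log M\le\tfrac12nN\log(eb\sigma_1^2).$$

Theorem 2.1.1 then bounds the mixing time by $b\tau$ times a polynomial in $n$, $\log(eb\sigma_1^2)$ and $\log(1/\varepsilon)$. The $N-1$ largest variances enter only through a logarithm, although the sampler starts with no knowledge of their directions.

### 4.5 A concluding note

The CD sampler lies outside Definition 3.1.1. It multiplies by the precision matrix, carries an auxiliary vector, and is not reversible. Theorem 3.1.1 shows that some departure of this kind is necessary for its speed on spectra such as that of Section 4.3.

The correct dependence on $N$ remains open, as does the lower bound without (3.1). Samplers that use systematic scans, gradients or their past history are not covered by the lower bound.

## References

C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability*, 34, 2024.

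Y. Chen. New affine invariant ensemble samplers and their dimensional scaling. arXiv:2505.02987, 2025.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. arXiv:2304.02599, 2023.

J. A. Christen and C. Fox. A general purpose sampling algorithm for continuous distributions (the t-walk). *Bayesian Analysis*, 5:263–281, 2010.

J. Coullon and R. J. Webber. Ensemble sampler for infinite-dimensional inverse problems. *Statistics and Computing*, 31, 2021.

C. Fox. A conjugate direction sampler for normal distributions, with a few computed examples. Electronics Technical Report 2008-1, University of Otago, 2008.

W. R. Gilks, G. O. Roberts, and E. I. George. Adaptive direction sampling. *The Statistician*, 43:179–189, 1994.

J. Goodman and J. Weare. Ensemble samplers with affine invariance. *Communications in Applied Mathematics and Computational Science*, 5:65–80, 2010.

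N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53:217–288, 2011.

M. Hird and S. Livingstone. High-dimensional adaptive MCMC with reduced computational complexity. arXiv:2604.09286, 2026.

A. Jennings. Influence of the eigenvalue spectrum on the convergence rate of the conjugate gradient method. *J. Inst. Maths Applics*, 20:61–72, 1977.

M. Kac, W. L. Murdock, and G. Szegő. On the eigen-values of certain Hermitian forms. *Journal of Rational Mechanics and Analysis*, 2:767–800, 1953.

B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper 4, 2023.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28:1302–1338, 2000.

L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 4:359–412, 1993.

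L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

H. Narayanan, A. Rajaraman, and P. Srivastava. Sampling from convex sets with a cold start using multiscale decompositions. In *Proceedings of STOC*, 2023.

G. O. Roberts and W. R. Gilks. Convergence of adaptive direction sampling. *Journal of Multivariate Analysis*, 49:287–298, 1994.

H. Y. Tan and Y. Chen. Geometric ergodicity of affine invariant ensemble Langevin and its discrete time variants. arXiv:2609.03326, 2026.

C. J. F. ter Braak. A Markov chain Monte Carlo version of the genetic algorithm Differential Evolution: easy Bayesian computing for real parameter spaces. *Statistics and Computing*, 16:239–249, 2006.
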